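# The Union of a Flat and a Lattice Is Hard to Predict

Claude

*Autonomous unpublished manuscript*

Boxes, flats, and integer lattices are each polynomially predictable, and Long and Warmuth showed that the same is true of unions of a fixed number of boxes and of a fixed number of flats. We ask what happens when these objects are mixed in one union. Our main result is negative: the union of one hyperplane and one lattice is not predictable, assuming that Goldreich's function is one-way for the XOR-MAJ predicates or for predicates of similar symmetry. The proof rests on an unconditional theorem. Every symmetric boolean function of $k$ variables is the disjunction of one polynomial equation and one polynomial congruence, both of degree at most $k^{1-c/\ln\ln k}$. We show that the arithmetic Kakeya conjecture, if true, prevents this method from saving a fixed power of $k$. Finally, we show that boxes can be added to the remaining unions without loss of predictability. Under our assumption, this classifies all unions of fixed numbers of boxes, flats, and lattices.

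## 1. INTRODUCTION

In the model of polynomial predictability [PW90], an algorithm sees random points labeled by a hidden set, and must guess the label of one more point from the same distribution. The distribution is arbitrary, and the algorithm may form its guess in any efficient way. A negative result in this model therefore applies to every efficiently evaluable kind of hypothesis.

Long and Warmuth [LW94] proved that unions of a fixed number of flats, and unions of a fixed number of boxes, are predictable in variable dimension. A single integer lattice is also predictable [HSW92], and they asked about unions of a fixed number of lattices. In each of these problems, all the pieces are of one kind. We consider unions whose pieces are of different kinds, a question we have not found in the literature.

The most innocent case appears to be that of one flat and one lattice,

$$\{x : a\cdot x=0\}\ \cup\ \{x\in\mathbf Z^d : b\cdot x\equiv 0 \pmod M\}. \tag{1}$$

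Each piece alone is predicted by taking the closure of the positive examples. For two flats, the method of [LW94] is to multiply the defining equations. This fails for (1), since $M$ may divide $(a\cdot x)(b\cdot x)$ at a point which lies in neither piece. We show in Section 3 that, under a cryptographic assumption, every other method fails as well, even when the examples lie in $\{0,1\}^d$. In particular, the question of Long and Warmuth has a negative answer already for two lattices.

The assumption concerns Goldreich's function [Gol00], which applies a fixed predicate on $k$ bits to many random $k$-tuples of the $n$ input bits. Applebaum and Lovett [AL18] proposed the XOR-MAJ predicates for this purpose. With $n^{\delta k}$ outputs, for a small constant $\delta$, these provably resist linear and algebraic attacks [AL18] and sum-of-squares refutation [KMOW17]. Strong forms of their one-wayness are assumed in [AR16]. We need only one-wayness against polynomial time, for constant $k$. This is nevertheless a specific assumption, stronger than the one used for convex polytopes in [LW94].

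The closest earlier reduction is that of Daniely and Vardi [DV21], who used Goldreich's construction to show that DNF formulae with a growing number of terms are not predictable. Vardi [Var26] has since obtained hardness for DNF from learning with errors. These results apply to unions of flats and of boxes, but the number of pieces must grow. For a fixed number of pieces, Boneh et al. [BIPSW18] conjectured the pseudorandomness of a function which tests whether an inner product modulo 6 lies in $\{3,4,5\}$. That function is itself a union of three cosets of a lattice, so their conjecture asserts directly that such unions are hard. It does not involve flats.

Our main tool is a way of representing symmetric functions. It is known that two different moduli can express the OR of $k$ bits in degree $O(\sqrt k)$ [FW81, BBR94, Gop14]. We show that one equation and one congruence can express *every* symmetric function in degree $o(k)$, if the modulus has many prime factors. The proof adapts a construction of small arithmetic Kakeya sets due to Green and Ruzsa [GR19].

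In Section 4 we give algorithms for all the remaining mixed unions. Under our assumption, a union of fixed numbers of boxes, flats, and lattices is thus predictable if and only if it does not combine a lattice with a flat or with another lattice. Section 5 lists some open problems.

## 2. PRELIMINARY DEFINITIONS

Instances are points of $\mathbf Q^d$, where $d$ is variable, and numbers are written in binary. A *box* is a product of $d$ closed intervals, represented by their endpoints. A *flat* is an affine subspace, represented by a list of linear equations. A *lattice* is a subgroup of $\mathbf Z^d$, represented by a list of generators. For fixed nonnegative integers $\alpha,\beta,\gamma$, let $B_{\alpha,\beta,\gamma}$ be the prediction problem whose concepts are the unions of at most $\alpha$ boxes, at most $\beta$ flats, and at most $\gamma$ lattices.

A *prediction algorithm* receives a bound $s$ on the length of the target's representation, a bound $l$ on the length of the instances, a number $\varepsilon>0$, a labeled sample, and an unlabeled instance. A problem is *predictable* if some polynomial time algorithm has the following property. For every target and distribution obeying the bounds, given polynomially many (in $s$, $l$, and $1/\varepsilon$) independent examples, it mislabels a further independent instance with probability at most $\varepsilon$.

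Let $P:\{0,1\}^k\to\{0,1\}$. We call $P$ *sensitive* if changing its first argument always changes its value. We call it *$t$-symmetric* if its arguments can be divided into $t$ blocks so that its value depends only on the number of ones in each block. The XOR-MAJ predicate

$$y_1\oplus\cdots\oplus y_{\lfloor k/2\rfloor}\oplus \mathrm{MAJ}(y_{\lfloor k/2\rfloor+1},\ldots,y_k)$$

is sensitive and 2-symmetric.

By a *tuple* we mean a sequence $I=(i_1,\ldots,i_k)$ of distinct elements of $\{1,\ldots,n\}$. For $w\in\{0,1\}^n$, write $w_I=(w_{i_1},\ldots,w_{i_k})$. Choose $w$ and $\lceil n^\sigma\rceil$ tuples independently and uniformly, and reveal the tuples together with the values $P(w_I)$. We say that $P$ is *invertible with exponent $\sigma$* if some probabilistic polynomial time algorithm finds a string giving the same values, with probability at least $1/2$ for all large $n$. The polynomial may depend on $P$ and $\sigma$.

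**ASSUMPTION A.** *There are $t$ and $\delta>0$ such that, for infinitely many $k$, some sensitive $t$-symmetric predicate on $k$ bits is not invertible with exponent $\delta k$.*

Finally, let $\Omega=\{0,\ldots,K\}^t$ and $S\subseteq\Omega$. The *mixed degree* of $S$ is the least $D$ for which there are polynomials $f,g\in\mathbf Z[z_1,\ldots,z_t]$ of total degree at most $D$, and a squarefree positive integer $M$, such that for all $z\in\Omega$,

$$z\in S\iff f(z)=0\ \text{ or }\ g(z)\equiv0\pmod M. \tag{2}$$

## 3. A FLAT AND A LATTICE ARE HARD

A polynomial of degree $D$ in the bits of $w_I$ is a linear function of $O(n^D)$ features of $I$. Hence a predicate of mixed degree $D$ becomes a concept of the form (1) in dimension $O(n^D)$, and a prediction algorithm would learn it from $n^{O(D)}$ values. To contradict Assumption A we need $D=o(k)$.

To see how such a saving is possible, let $t=1$ and suppose that $S$ omits a single point $z$. Choose a prime $p$ near $\sqrt K$, and let $g$ be nonzero modulo $p$ exactly on the residue class of $z$. The congruence then rejects $z$, but it also rejects the other members of that class, and we take these to be the roots of $f$. This is the idea of Frankl and Wilson [FW81], in the polynomial language of [Gop14].

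When $S$ omits many points, we choose a prime for each of them, and $f$ must repair the damage done by all the resulting residue classes. The following lemma chooses the primes so that these classes overlap heavily. Its use of squares modulo many small primes is taken from [GR19], and its use of random translates of the primes goes back to Erdős [Erd54].

**LEMMA 1.** *For each $t$ there is $c>0$ such that the following holds for all large $K$. There are a number $X\le K^{1-c/\ln\ln K}$, linearly independent linear forms $\ell_1,\ldots,\ell_t$ with integer coefficients, sets $A_1,\ldots,A_t$ of at most $X$ integers each, and a prime $p(z)\le 2X$ for each $z\in\Omega$, such that whenever $z,z'\in\Omega$ are distinct and $z'\equiv z\pmod{p(z)}$, we have $\ell_j(z')\in A_j$ for all $j$.*

*Proof.* Put

$$r=\left\lfloor\frac{\ln K}{3t\ln\ln K}\right\rfloor,\qquad G=\left\lfloor(3/2)^{r/(5t)}\right\rfloor,\qquad X=\frac KG,\qquad H=(G+t)^t.$$

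Then $\ln G=\Theta(\ln K/\ln\ln K)$. Thus $X$ has the required size, and $G$ eventually exceeds every fixed power of $\ln K$.

Divide the first $tr$ odd primes into $t$ groups of $r$. Let $R_j$ be the product of the $j$th group, and let $R=R_1\cdots R_t$. By the prime number theorem these primes are at most $\ln K$, so

$$R\le(\ln K)^{tr}\le K^{1/3}\le X.$$

First, we find a small set of translates. Let $\mathcal P$ be the set of primes in $(X,2X]$, so that $|\mathcal P|\ge X/(2\ln K)$. A residue class modulo $R$ contains at most $2X/R$ of them. Hence $\mathcal P$ meets at least $R/(4\ln K)$ classes.

Let $E$ consist of $\lceil4\ln^2K\rceil$ independent uniform residues modulo $R$. For a fixed residue $u$, the probability that no class in $u+E$ meets $\mathcal P$ is at most

$$\left(1-\frac1{4\ln K}\right)^{4\ln^2K}\le\frac1K.$$

Since $R<K$, we may fix $E$, with $|E|\le5\ln^2K$, so that for every $u$ there are $e\in E$ and $p\in\mathcal P$ with $p\equiv u+e\pmod R$.

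Next, define

$$\ell_j(z)=\sum_{i=1}^t(G+j)^{i-1}z_i\qquad(1\le j\le t).$$

The coefficients form a Vandermonde matrix, so the forms are independent. On $\Omega$ their values lie in $[0,HK)$. Given $z\in\Omega$, the Chinese remainder theorem provides $u$ with $u\equiv\ell_j(z)^2\pmod{R_j}$ for every $j$. We may therefore choose $p(z)\in\mathcal P$ and $e(z)\in E$ such that

$$p(z)\equiv\ell_j(z)^2+e(z)\pmod{R_j}\qquad(1\le j\le t). \tag{3}$$

Let $A_j$ be the set of integers in $[0,HK)$ which are congruent modulo $R_j$ to

$$\lambda y^2+y+\lambda e \tag{4}$$

for some integer $y$, some $e\in E$, and some integer $\lambda$ with $0<|\lambda|<H$.

We now verify the covering property. Suppose $z'=z+p(z)v\in\Omega$, where $v\in\mathbf Z^t$ is nonzero. Since $p(z)>K/G$, every entry of $v$ has absolute value less than $G$. Fix $j$ and put $\lambda=\ell_j(v)$, so that $|\lambda|<H$. The first nonzero entry of $v$ is not divisible by $G+j$, so $\lambda\ne0$. Writing $y=\ell_j(z)$, we obtain from (3)

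$$\ell_j(z')=y+\lambda p(z)\equiv\lambda y^2+y+\lambda e(z)\pmod{R_j}.$$

Thus $\ell_j(z')\in A_j$.

It remains to bound $|A_j|$. Fix $\lambda$ and $e$. Modulo an odd prime $q$ not dividing $\lambda$, the quadratic (4) takes $(q+1)/2\le2q/3$ values. At most $\log_2H$ primes divide $\lambda$. Hence the values of (4) occupy at most a fraction

$$(2/3)^{r-\log_2H}\le H(2/3)^r$$

of the classes modulo $R_j$. Each class has at most $2HK/R_j$ members in $[0,HK)$. Summing over $\lambda$ and $e$, and using $H\le(2G)^t$ and $(2/3)^r\le G^{-5t}$, we get

$$|A_j|\le 2H\cdot5\ln^2K\cdot H(2/3)^r\cdot2HK\le\frac{20\cdot8^t\ln^2K}{G^{2t}}\,K\le\frac KG$$

for all large $K$. ∎

The lemma makes no reference to $S$, so one choice of primes serves for all sets at once.

**THEOREM 2.** *For each $t$ there is $c>0$ such that, for all large $K$, every subset of $\{0,\ldots,K\}^t$ has mixed degree at most $K^{1-c/\ln\ln K}$.*

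*Proof.* Let $S\subseteq\Omega$, apply Lemma 1, and put

$$\Gamma=\{z\in\Omega:\ell_j(z)\in A_j\text{ for all }j\}.$$

For each $u\in\Omega\setminus S$ define

$$f_u(z)=\prod_{j=1}^t\ \prod_{a\in A_j\setminus\{\ell_j(u)\}}(\ell_j(z)-a).$$

Clearly $f_u(u)\ne0$. If $z\in\Gamma$ and $z\ne u$, then $\ell_j(z)\ne\ell_j(u)$ for some $j$, by independence, and so $f_u(z)=0$. Consequently

$$f=\sum_{u\in\Omega\setminus S}f_u^2$$

vanishes on $S\cap\Gamma$ and is positive on $\Omega\setminus S$. Its degree is at most $2tX$.

Let $M$ be the product of the distinct primes $p(z)$, $z\in\Omega$. For each prime $p$ dividing $M$, let $C_p\subseteq\{0,\ldots,p-1\}^t$ be the set of residues modulo $p$ of those $u\in\Omega\setminus S$ with $p(u)=p$. Define

$$g(z)=\sum_{p\mid M}\frac Mp\sum_{\rho\in C_p}\ \prod_{i=1}^t\bigl(1-(z_i-\rho_i)^{p-1}\bigr).$$

This too has degree at most $2tX$. By Fermat's theorem, $g(z)\not\equiv0\pmod p$ exactly when the residue of $z$ lies in $C_p$. Thus $g(z)\not\equiv0\pmod M$ exactly when $z\equiv u\pmod{p(u)}$ for some $u\in\Omega\setminus S$.

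If $z\notin S$, then $f(z)>0$, and taking $u=z$ shows that $g(z)\not\equiv0\pmod M$. Suppose instead that $z\in S$ and $g(z)\not\equiv0\pmod M$. Then $z\equiv u\pmod{p(u)}$ for some $u\notin S$. As $z\ne u$, Lemma 1 gives $z\in\Gamma$, and hence $f(z)=0$.

This proves (2). The factor $2t$ in the degree is absorbed by decreasing $c$. ∎

We turn to the reduction. As in [DV21], each tuple becomes one example. The use of a sensitive argument to pass from prediction to inversion follows Applebaum [App13].

**THEOREM 3.** *Suppose that $B_{0,1,1}$ is predictable. Then for each $t$ there is $c'>0$ such that, for all large $k$, every sensitive $t$-symmetric predicate on $k$ bits is invertible with every exponent $\sigma\ge k^{1-c'/\ln\ln k}$.*

*Proof.* Fix a prediction algorithm for $B_{0,1,1}$ and a constant $C$ such that $(sl/\varepsilon)^C$ examples suffice for it. Let $c$ be as in Theorem 2, fix a large $k$, and put $D=\lfloor k^{1-c/\ln\ln k}\rfloor$. Let $P$ be a sensitive $t$-symmetric predicate on $k$ bits. Constants implied by the $O$ notation may depend on $P$, but not on $n$.

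For $y\in\{0,1\}^k$, let $z(y)$ list the numbers of ones in the blocks. Apply Theorem 2 with $K=k$ and $S=\{z(y):P(y)=1\}$, obtaining $f$, $g$, and $M$. Using $y_j^2=y_j$, write

$$f(z(y))=\sum_J f_J\prod_{j\in J}y_j,\qquad g(z(y))=\sum_J g_J\prod_{j\in J}y_j,$$

where the coefficients are integers and $J$ ranges over the subsets of $\{1,\ldots,k\}$ of size at most $D$.

We first define the instance transformation $\varphi$. The vector $\varphi(I)\in\{0,1\}^d$ has one coordinate for each pair $(J,\tau)$, where $J$ is as above and $\tau$ maps $J$ to $\{1,\ldots,n\}$. That coordinate is 1 if and only if $i_j=\tau(j)$ for all $j\in J$. Note that $d\le2^kn^D$ and that $\varphi$ does not depend on $w$.

For the concept transformation, given $w$, define $a,b\in\mathbf Z^d$ by

$$a_{J,\tau}=f_J\prod_{j\in J}w_{\tau(j)},\qquad b_{J,\tau}=g_J\prod_{j\in J}w_{\tau(j)}.$$

For each $J$, exactly one $\tau$ agrees with $I$. Hence

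$$a\cdot\varphi(I)=f(z(w_I)),\qquad b\cdot\varphi(I)=g(z(w_I)).$$

By (2), $P(w_I)=1$ if and only if $\varphi(I)$ belongs to the concept (1).

The entries of $a$ and the modulus $M$ are $O(1)$. The lattice in (1) contains $M\mathbf Z^d$, so its Hermite basis has entries between $0$ and $M$. We may therefore take $s=O(d^2)$ and $l=O(d)$.

Set $\varepsilon=1/(16n^2)$. The prediction algorithm then needs $O(n^{C(3D+2)})$ examples, which is at most $n^{6CD}$ for large $n$. With $c'=c/2$ and $k$ large, we have $6CD\le\sigma$. Thus the input to the inversion problem supplies enough independent examples $(\varphi(I),P(w_I))$.

Fix $w$, and let $\eta(I)$ be the probability, over the sample and the algorithm's coins, that the algorithm mislabels $\varphi(I)$. The average of $\eta(I)$ over all tuples is at most $\varepsilon$.

For each $j=2,\ldots,n$, choose uniformly a sequence $I'$ of $k-1$ distinct indices other than $1$ and $j$. Ask for predictions on the tuples $(1,I')$ and $(j,I')$, using the same sample each time. Each of these tuples is uniform on a set which contains a fraction

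$$\frac{n-k}{n(n-1)}\ge\frac1{2n}$$

of all tuples, provided $n\ge2k$. So each prediction is wrong with probability at most $2n\varepsilon$, and all are right with probability at least $1-4n^2\varepsilon=3/4$.

Since $P$ is sensitive, the exclusive or of the two correct labels is $w_1\oplus w_j$. These values determine $w$ up to complementation. We test both candidates against the given outputs and return one that agrees with them. The whole procedure takes polynomial time. ∎

Since $k^{1-c'/\ln\ln k}=o(k)$, Theorem 3 gives our main result.

**THEOREM 4.** *Under Assumption A, $B_{0,1,1}$ is not predictable. This remains true when the concepts have the form (1), with $M$ squarefree, and the instances lie in $\{0,1\}^d$.*

The same proof works if the exponent $\delta k$ in Assumption A is lowered to $k$ divided by any fixed power of $\ln k$.

**COROLLARY 5.** *Under Assumption A, unions of two lattices are not predictable.*

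*Proof.* In the proof of Theorem 3, replace the flat by the lattice $\{x\in\mathbf Z^d:a\cdot x\equiv0\pmod{M'}\}$, where $M'$ is a constant exceeding $\max_\Omega|f|$. No label of a point $\varphi(I)$ changes. ∎

We close this section by showing that the connection with Kakeya sets is forced. Let $\kappa_L(N)$ be the least size of a set of integers containing $L$-term arithmetic progressions with $N$ different common differences. One form of the arithmetic Kakeya conjecture [GR19] says that for every $\epsilon>0$ there is an $L$ with $\kappa_L(N)\ge N^{1-\epsilon}$ for all large $N$.

**THEOREM 6.** *For all positive integers $L$ and $N$, the mixed degree $D$ of $S=\{0,\ldots,4N\}$, as a subset of $\{0,\ldots,8N\}$, satisfies*

$$D\ge\min\left\{\frac{\kappa_L(N)}L,\ \frac N{2(2L)!}\right\}.$$

*Proof.* Assume $D<N/(2(2L)!)$, and let $f$, $g$, and $M$ satisfy (2). The polynomial $f$ is nonzero, so its set $F$ of integer roots has at most $D$ elements.

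Fix an integer $z$ with $4N<z\le5N$. Since $M$ is squarefree, some prime $p$ dividing $M$ does not divide $g(z)$. Then $g$ has at most $D$ roots modulo $p$, and every element of $S\setminus F$ reduces to one of them. Hence

$$4N+1-D\le D(4N/p+1).$$

As $D\le N$, this gives $p<2D$, and so $p\,(2L)!<N$. We can therefore choose a multiple $h$ of $p\,(2L)!$ in $[2LN,4LN]$.

For $L<i\le2L$, the number $h/i$ is a multiple of $p$ lying in $[N,4N]$. So $z-h/i$ belongs to $S$ and fails the congruence, which means that it belongs to $F$. Thus the set

$$\{ix: L<i\le2L,\ x\in F\}$$

contains the progression $iz-h$, $L<i\le2L$, whose common difference is $z$. This holds for $N$ values of $z$, and the set has at most $LD$ elements. Hence $LD\ge\kappa_L(N)$. ∎

If the conjecture holds, then even the set of weights describing a majority vote has mixed degree $K^{1-o(1)}$, and Theorem 2 cannot be improved to $K^{1-\epsilon}$.

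## 4. POSITIVE RESULTS

We now treat the unions not covered by Section 3. Apart from its boxes, such a union consists either of flats alone or of at most one lattice. Both cases admit a closure operation. The following lemma restates what we need from [LW94] and [HSW92].

**LEMMA 7.** *Let $B$ be $B_{0,\beta,0}$ or $B_{0,0,1}$. From a finite set $Y$ of instances of length at most $l$, one can compute in polynomial time a description of a set $\mathrm{cl}(Y)$ with the following properties.*

1. *The description has length polynomial in $l$, independently of $|Y|$, and membership in $\mathrm{cl}(Y)$ can be tested from it in polynomial time.*
2. *If a concept $V$ of $B$ contains $Y$, then $Y\subseteq\mathrm{cl}(Y)\subseteq V$.*

*Proof.* Put $\mathrm{cl}(\varnothing)=\varnothing$, and assume that $Y$ is nonempty.

For flats, let $\mu(x)$ list the values at $x$ of all monomials of degree at most $\beta$. Let $\mathrm{cl}(Y)$ consist of those $x$ for which $\mu(x)$ is in the span of $\mu(Y)$. It is described by at most $(d+1)^\beta$ points of $Y$. If $Y\subseteq V$ and $x\notin V$, multiply together one equation from each flat of $V$, chosen to be violated by $x$. The product has degree at most $\beta$ and vanishes on $Y$ but not at $x$. So $x\notin\mathrm{cl}(Y)$.

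For a lattice, let $\mathrm{cl}(Y)$ be the group generated by $Y\cap\mathbf Z^d$. Property 2 is immediate. A maximal independent subset of these points generates a subgroup of index $2^{O(l^2)}$, by Hadamard's inequality. Adding a point outside the current subgroup at least halves the index, so $O(l^2)$ points generate $\mathrm{cl}(Y)$. Membership in a lattice given by generators can be tested in polynomial time. ∎

To add boxes, we combine this operation with the greedy covering by axis-parallel halfspaces used in [LW94]. We use Occam's razor [BEHW87] in the following form. A problem is predictable if a polynomial time algorithm fits every sample of size $m\ge2$ labeled by a target with a polynomially evaluable hypothesis of length $\mathrm{poly}(s,l)\log m$.

**THEOREM 8.** *For all fixed $\alpha$ and $\beta$, the problems $B_{\alpha,\beta,0}$ and $B_{\alpha,0,1}$ are predictable.*

*Proof.* Write the target as the union of its boxes and a concept $V$ as in Lemma 7. Given a sample of size $m$, define a *corner* to be an intersection of at most $\alpha$ halfspaces of the form $\{x:x_i\ge v\}$ or $\{x:x_i\le v\}$, where $v$ is the $i$th coordinate of a sample point. There are at most $(2dm+1)^\alpha$ corners.

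For each corner $W$, let $Y_W$ be the set of positive examples in $W$, and put $N_W=W\setminus\mathrm{cl}(Y_W)$. Discard $N_W$ if it contains a positive example. We claim that at most $(2d)^\alpha$ of the remaining sets cover all the negative examples.

Choose one of the $2d$ defining inequalities of each target box, and suppose that some sample point violates all the chosen inequalities. Replace a chosen inequality $x_i\le u$ by the halfspace $x_i\ge v$, where $v$ is the least $i$th coordinate in the sample exceeding $u$. Treat lower bounds symmetrically. The resulting corner $W$ contains every sample point which violates all the chosen inequalities, and it misses every box.

It follows that $Y_W\subseteq V$. By Lemma 7, $N_W$ contains no positive example and contains every negative example in $W$. Every negative example violates some inequality of each box, so it is covered for one of the at most $(2d)^\alpha$ choices. This proves the claim.

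The greedy set cover algorithm therefore finds at most $(2d)^\alpha(1+\ln m)$ of the sets $N_W$ which cover the negative examples. The complement of their union is consistent with the sample and has length $\mathrm{poly}(l)\log m$. ∎

Combining Theorem 4, Corollary 5, and Theorem 8 gives the classification.

**COROLLARY 9.** *Under Assumption A, $B_{\alpha,\beta,\gamma}$ is predictable if and only if $\gamma=0$, or $\gamma=1$ and $\beta=0$.*

## 5. CONCLUSION

Under Assumption A, we have determined which unions of fixed numbers of boxes, flats, and lattices are predictable. The boxes never matter, and the difficulty appears as soon as one equation is joined to one congruence.

Several questions remain. The modulus in our reduction is independent of the dimension, but it grows with the exponent of the prediction algorithm to be defeated. We do not know whether (1) is hard for some single modulus. We also do not know how to derive Theorem 4 from a general assumption, such as the existence of local pseudorandom generators with arbitrary predicates. Finally, it would be interesting to find the true growth of the mixed degree. By Theorem 6, a power saving in Theorem 2 would refute the arithmetic Kakeya conjecture.
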